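# Range-free Newton search for maximum likelihood in finite exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line search of Okabayashi and Geyer finds the maximum likelihood estimator (MLE) of a finite exponential family from any starting point. We ask how the number of line searches depends on the distance $R$ from that point to the MLE, and show that it need not depend on $R$ at all. We consider minimal $d$-parameter families with finite support and assume that first and second derivatives are calculated exactly. We give a step size rule, free of tuning parameters, under which Newton's method enters a fixed level set of the log likelihood in $d$ steps from every starting point. The number $d$ is best possible. The same rule comes within $\epsilon$ of the supremum of the log likelihood in $C_1+C_2\log(1/\epsilon)$ steps, whether or not the MLE exists. The constants can be large, but depend on neither the starting point nor the base measure. In contrast, with exact line search there are fixed families on which Newton's method needs order $\log R$ steps, and others on which steepest ascent or conjugate gradient needs at least order $R$.

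**Keywords and phrases:** Exponential families, Newton-Raphson, line search, curvature condition, geometric programming.

## 1. Introduction

Far from its maximum, the log likelihood of an exponential family with finite support is nearly piecewise linear, and Fisher information is nearly singular. Okabayashi and Geyer [11] designed a line search for this situation. Given an ascent direction $p_k$, it sets $\eta_{k+1}=\eta_k+\alpha_kp_k$, where $\alpha_k$ satisfies the *curvature condition*

$$0\le \nabla\ell(\eta_k+\alpha_kp_k)^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k \tag{1}$$

for a fixed $0<c<1$. They prove convergence from any starting point. They recommend steepest ascent or conjugate gradient directions at long range, and suggest about $2d$ conjugate gradient steps before changing to a method like Newton-Raphson. They also ask which values of $c$ are best, and suggest a small one, which makes the line search nearly exact.

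How many steps does a long range search take, as a function of the range? We fix the family and let the initial distance $R$ grow. The worst-case number of steps needed to reach a fixed level set turns out to be as follows.

| Direction | Step size | Steps |
|---|---|---|
| Steepest ascent | exact line search | $\Theta(R)$ |
| Polak-Ribière, as in [11] | exact line search | $\Omega(R)$ |
| Newton | any satisfying (1), with $c$ fixed before the family | $\Theta(\log R)$ |
| Newton | rule of Section 1.2 | $d$ |

So when derivatives are exact, the Newton direction is the best of the three at long range, and maximizing along it is not the best way to use it.

### 1.1. Iteration bounds in exponential families

The negative log likelihood is a log-sum-exp function, and hence quasi-self-concordant [1, 16]. For such functions, trust region and regularized Newton methods have iteration bounds linear in the diameter of the initial level set [5, 9]. Acceleration reduces the dependence on the range to $R^{2/3}$, up to logarithms [4, 5].

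Ellipsoid methods [15] and interior-point methods [3] do better, but their bounds still grow with the range. Moving the starting point is equivalent to tilting the base measure, so for a method that chooses its own starting point the range appears as the spread $\omega$ of the logarithms of the base weights. The bounds of [3] grow like $\log\omega$.

Bounds free of the weights are known for matrix scaling, through a special-purpose algorithm [10]. The closest relative of our result is the interior-point method of Vavasis and Ye [17] for linear programming, whose iteration count depends only on the constraint matrix. Given an explicit list of the support and weights, one could use a linear program to find a good starting point. Our point is that Newton's method on the likelihood itself, seeing only its first two derivatives, needs no such help. We know of no earlier bound for it on general finite families that is uniform in the starting point, or in the base measure.

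The improvement is in the dependence on range and weights. Our dependence on the support is worse than that of [3], and we do not claim polynomial running time.

### 1.2. Algorithm overview

Let $I(\eta)$ be Fisher information. The Newton direction and Newton decrement are

$$p=I(\eta)^{-1}\nabla\ell(\eta),\qquad \lambda=\big(\nabla\ell(\eta)^Tp\big)^{1/2}.$$

Along this direction, define

$$\sigma(\alpha)=\frac{\nabla\ell(\eta+\alpha p)^Tp}{\lambda^2},\qquad K(\alpha)=\lambda^2\int_0^\alpha\big(1-\sigma(v)\big)\,dv .$$

Condition (1) says $0\le\sigma(\alpha)\le c$. The quantity $K(\alpha)$ is the Kullback-Leibler divergence $\mathrm{KL}(P_\eta\,\|\,P_{\eta+\alpha p})$. Its integrand is monotone, so Riemann sums of gradient values bracket it. As in [11], the likelihood itself is never needed.

> Get an initial value $\eta_0$ and set $k=0$.
>
> **while** $\nabla\ell(\eta_k)\ne0$
>
> 1. Calculate $p$ and $\lambda$ at $\eta_k$.
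> 2. Choose $\alpha>0$ as follows.
>    - *Ordinary step.* If $\lambda\le1$, require $0\le\sigma(\alpha)\le3/4$.
>    - *Long step.* If $\lambda>1$ and $\sigma(1/\lambda)\ge3/4$, require $1/4\le\sigma(\alpha)\le1/2$.
>    - *Short step.* Otherwise, require $\alpha\le1/\lambda$, $\sigma(\alpha)\ge1/4$ and $K(\alpha)\le2$, together with at least one of $\sigma(\alpha)\le3/4$ and $K(\alpha)\ge1$.
> 3. Set $\eta_{k+1}=\eta_k+\alpha p$ and increase $k$ by one.
>
> **end while**

Because $\ell$ is concave and bounded above, $\sigma$ decreases continuously from 1 to a limit that is at most 0. Thus ordinary and long steps exist. For a short step, the first $\alpha$ at which $\sigma=3/4$ or $K=1$ will do. If the loop ends, we regard the sequence as constant from then on.

Limiting the divergence between iterates is a familiar device, for example in [14]. Its role here is geometric. At long range the probability sits on a few values of the statistic, and the Newton direction almost preserves their relative probabilities. A short step stops when a new value becomes probable, before the old ones are lost. The new value lies outside the affine hull of the old ones, so this can happen at most $d$ times in a row.

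## 2. Background exponential family theory

Let the natural statistic take the distinct values $x_1,\dots,x_n\in\mathbb R^d$, with base weights $w_i>0$. We assume throughout that the family is *minimal*, meaning that no hyperplane contains all the $x_i$. The observed statistic $\bar x$ may be any point of their convex hull, such as one observation or a sample mean. With $a_i=x_i-\bar x$, the log likelihood and the probabilities are

$$\ell(\eta)=-\log\sum_{i=1}^n w_ie^{\langle a_i,\eta\rangle},\qquad \pi_i(\eta)=w_ie^{\langle a_i,\eta\rangle+\ell(\eta)}. \tag{2}$$

Then $\nabla\ell(\eta)=-\mathrm E_\eta\,a$, and $I(\eta)=\operatorname{Var}_\eta a$ is positive definite. Since $\max_i\langle a_i,\eta\rangle\ge0$, we have $\ell\le-\min_i\log w_i$.

We measure progress by

$$\Delta(\eta)=\sup\ell-\ell(\eta),\qquad \Delta_k=\Delta(\eta_k).$$

The MLE $\hat\eta$ exists exactly when 0 is interior to the convex hull of the $a_i$. In that case the level sets of $\Delta$ are compact, and $\Delta(\eta)$ is of the same order as $\|\eta-\hat\eta\|$ when the latter is large.

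Two constants enter our bounds. The first is

$$\omega=\max_i\log w_i-\min_i\log w_i .$$

The second, $\kappa\ge1$, is the largest $\ell_1$ norm among the following finitely many vectors:

- the coordinates of any $a_j$ with respect to $d$ linearly independent points among the $a_i$;
- the barycentric coordinates of 0 with respect to $d+1$ affinely independent points among the $a_i$.

It is a variant of the circuit imbalance measures of linear programming [7]. It does not involve the weights and is unchanged by linear reparameterization.

## 3. Range-free search for the MLE

The theory has two parts. Theorem 3.1 says that $d$ steps remove all dependence on the starting point. Theorem 3.2 gives a rate that is also independent of the base measure. Neither assumes that the MLE exists. The proofs are collected in Appendix A. Put

$$L=3d+\log(128\,n\kappa^3).$$

**Theorem 3.1** (Arrival in $d$ steps). *For the family (2) and every $\eta_0\in\mathbb R^d$, every sequence generated by the algorithm of Section 1.2 satisfies*

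$$\Delta_d\le\kappa(\omega+3L).$$

The size of the support enters only through $\log n$ and $\kappa$. Section 5.1 shows that no monotone method using Newton directions has a bound of this kind after $d-1$ steps.

**Theorem 3.2** (Rate independent of starting point and base measure). *Let*

$$k^*=\binom{n}{d+1}\,d\,\big(4n+128\kappa^4L\big).$$

*For all positive weights $w_1,\dots,w_n$ and every $\eta_0\in\mathbb R^d$, every sequence generated by the algorithm of Section 1.2 satisfies*

$$\Delta_k\le\exp\Big(1-\frac{k-k^*}{11\,d\kappa^3}\Big),\qquad k\ge k^*.$$

For example, once the design and responses of a logistic regression are fixed, one bound covers all starting values and all offsets. When the MLE does not exist, the theorem supplies a likelihood maximizing sequence, which is what the methods of [6] take as input.

When the MLE does exist, ordinary steps may be taken to be exact line searches. Local quadratic convergence then gives $\Delta_k\le\epsilon$ within $C+\log_2\log(1/\epsilon)$ steps for small $\epsilon$, where $C$ depends on the family but not on $\eta_0$.

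## 4. Variations of the algorithm

We now examine what happens when the direction, the step size rule, or the exact derivatives are given up. In the lower bounds, the weights are all 1, the observed statistic is one of the $x_i$, and the MLE exists.

### 4.1. Search directions

When the MLE exists, the gradient is bounded away from zero wherever $\Delta\ge1$. Inequality (25) of [11] then shows that steepest ascent with (1) reaches $\Delta\le1$ in $O(R)$ steps. This order cannot be improved, and conjugate gradient directions can be as slow. By the Polak-Ribière method we mean the version in [11], with $p_0=\nabla\ell(\eta_0)$ and

$$p_{k+1}=\nabla\ell(\eta_{k+1})+\max\Big(0,\frac{\nabla\ell(\eta_{k+1})^T[\nabla\ell(\eta_{k+1})-\nabla\ell(\eta_k)]}{\|\nabla\ell(\eta_k)\|^2}\Big)p_k .$$

**Theorem 4.1.** *Use exact line searches, which satisfy (1) for every $c$. For steepest ascent with $d=2$, and for the Polak-Ribière method with $d=4$, there is a family and a $\delta>0$ with the following property. For every large $R$, some starting point of norm $O(R)$ gives $\Delta_k\ge R/2$ for all $k\le\delta R$.*

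In particular, no fixed number of conjugate gradient steps is always enough to leave long range.

### 4.2. Step size

The next theorem concerns the safeguarded Newton method of [11], which uses (1) alone.

**Theorem 4.2.** *Use Newton directions and step sizes satisfying (1).*

*(a) Let $G=\omega+\log(4n\kappa^2)$ and $0<\epsilon<1$. Whether or not the MLE exists, $\Delta_k\le\epsilon$ whenever*

$$k\ge2+\frac{8\kappa^2\log(1+\Delta_0)+2d\kappa^3\big(2\kappa G+\log(1/\epsilon)\big)}{c(1-c)} .$$

*(b) For every $0<c<1$ there is a family with $d=3$ and $n=10$, and a $\delta>0$, with the following property. For large $R$ and $\eta_0=(R,0,0)$, every choice of step sizes satisfying (1) gives $\Delta_k\ge\sqrt R/2$ for all $k\le\delta\log R$.*

*(c) Suppose $1-1/(16\kappa)\le c<1$ and the shortest step satisfying (1) is always taken. Then $\Delta_d$ is bounded uniformly in $\eta_0$.*

At long range, then, the favorable values of $c$ are those near 1. By (b), how near they must be depends on the family. The rule of Section 1.2 avoids having to know this.

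### 4.3. Monte Carlo approximations

At long range a Monte Carlo estimate of Fisher information will often be exactly singular. Arrival in $d$ steps survives this, because it requires only the affine hull of the probable values. Like the stepping method of [8], the following procedure moves the simulated statistics toward the observed one in stages.

Write $X$ for the centered statistic, with values $a_i$. Draw $X_0$ from $P_{\eta_0}$. While 0 is outside the affine hull of $X_0,\dots,X_k$, do the following.

1. Solve $\langle X_j,q_k\rangle=-1$ for $j=0,\dots,k$. Let $A_k$ be the event $\langle X,q_k\rangle>-1$.
2. Choose $\eta_{k+1}=\eta_k+tq_k$ with $t\ge0$, so that $P_{\eta_{k+1}}(A_k)$ is at least $1/4$ and, unless $t=0$, at most $3/4$.
3. Draw $X_{k+1}$ from $P_{\eta_{k+1}}$ conditioned on $A_k$.

**Theorem 4.3.** *A step as in item 2 always exists. If such steps are taken and the draws are exact, then from every $\eta_0$ the procedure stops after $m\le d$ steps, and*

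$$\mathrm E\,\Delta_m\le\kappa\big(\omega+\log(4^{d+1}(d+1)n)\big).$$

The steps need not increase the likelihood. They require only rough estimates of a probability of moderate size.

## 5. Examples

We describe the families behind the lower bounds. In Sections 5.2 and 5.3 we calculate idealized trajectories, and Appendix A controls the errors.

### 5.1. Example: Independent binomials

Take $d$ independent binomial variables with two trials each, all observed to equal 1. Then $\Delta(\eta)=2\sum_j\log\cosh(\eta^{(j)}/2)$, and the Newton direction has components $-\sinh\eta^{(j)}$. Start at $(dR,(d-1)R,\dots,R)$ and use any step sizes that do not decrease $\ell$. All iterates then have norm $O(R)$.

Suppose that before the $j$th step, components $j,\dots,d$ are within $o(1)$ of their initial values. That step moves component $j$ by $O(R)$, so it moves each later component by $O(Re^{-R})$. By induction, the last component is still $R+o(1)$ after $d-1$ steps. Thus the number $d$ in Theorem 3.1 cannot be reduced.

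### 5.2. Example: A Newton spiral

Fix $0<\rho<(1-c)/3$. Let the $a_i$ be the origin and all cyclic shifts of

$$A=(1,0,0),\qquad B=(1,0,1-2\rho),\qquad C=(1-\rho,-1,-1).$$

Their convex hull contains the unit vectors $e_1,e_2,e_3$ and a negative multiple of $(1,1,1)$, so the MLE exists.

At $\eta=Se_1$ with $S$ large, the three most probable points are $A$, $B$ and $C$. The Newton direction is nearly parallel to $q^\circ=(-1,\rho,0)$, which has inner product $-1$ with each of them. Moving along $q^\circ$, the point $B'=(1-2\rho,1,0)$ takes over first. The slope of $\ell$ then drops only to $1-3\rho>c$, so (1) forces the search to go on. It stops near $\rho Se_2$, where $A'=(0,1,0)$ takes over and the slope becomes $-\rho$. This is the initial position, rotated and shrunk by the factor $\rho$.

### 5.3. Example: Gradient methods on a ridge

In both families below, the points with first coordinate 1 dominate along a ridge. Keeping only those points replaces $-\ell$ by a function $f_0=x+\psi(y)$, where $x$ is the first component of $\eta$.

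*Steepest ascent.* Take the points $(1,\pm2)$, $(-1,0)$ and $(0,0)$, so that $\psi(y)=\log(2\cosh2y)$. Let $\tanh2y_0=1/2$. At $(x,\pm y_0)$ the gradient of $f_0$ is $(1,\pm1)$. These two vectors are orthogonal, so exact line search on $f_0$ sends $(x,\pm y_0)$ to $(x-2y_0,\mp y_0)$. We start at $(R,y_0)$.

*Polak-Ribière.* Following the idea of Powell [12], we prescribe a cycle and fit a function to it. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\zeta=e^{2\pi i/5},\qquad \beta=\frac{\sqrt5-1}{2},\qquad h=\sqrt{2/\beta^3}<3,$$

$$G_k=(1,h\zeta^k),\qquad P_k=(-\beta^{-2},h\zeta^{k+2}).$$

The identities $\beta^2=1-\beta$ and $\zeta+\zeta^{-1}=\beta$ give

$$\begin{aligned}
P_{k+1}&=-G_{k+1}+\beta P_k, & \langle G_{k+1},P_k\rangle&=0,\\
\langle G_{k+1},G_{k+1}-G_k\rangle&=\beta\|G_k\|^2, & \|G_k\|^2&=\beta\|P_k\|^2 .
\end{aligned}\tag{3}$$

Let $\psi(y)=\log\sum_{j=0}^4e^{\langle b\zeta^j,y\rangle}$. We can choose $b,Y\in\mathbb C$ so that

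$$|b|\le3,\qquad \arg Y=18^\circ,\qquad \nabla\psi(Y)=h.$$

To see this, first take $b=1$. On the arc $|y|=r$, $0\le\arg y\le30^\circ$, the gradient tends uniformly to 1 as $r\to\infty$. So for large $r$, some point $y'$ of the arc has a gradient $g'$ with $\arg y'-\arg g'=18^\circ$ and $|g'|\ge h/3$. Now take $b=h/g'$ and $Y=y'/\bar b$.

By symmetry, $\nabla f_0=G_k$ at $(x,Y\zeta^k)$. Since $\arg(\zeta-1)=126^\circ$, we have $Y\zeta^{k+1}-Y\zeta^k=\alpha h\zeta^{k+2}$ for a constant $\alpha>0$. Together with (3), this gives a Polak-Ribière trajectory for minimizing $f_0$, with directions $P_k$, on which $x$ decreases by a constant at each step.

A fourth coordinate lets us enter this trajectory by a gradient step. The $a_i$ are

$$(1,b\zeta^j,0)\quad(0\le j\le4),\qquad(-1,0,0),\qquad 0,\qquad \pm a^*,$$

where $a^*=\tfrac12(-P_0,\|P_0\|)$. The origin is interior to their convex hull. We start at $\eta_0=\eta^\circ+2Ra^*$, where $\eta^\circ=(R,Y\zeta,-R)$.

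## 6. Discussion

Near-singular Fisher information makes the *length* of a Newton step useless at long range. We have shown that its *direction* remains informative enough to come in from any distance in $d$ line searches, and to converge at a rate that does not depend on the base measure.

Our bounds count line searches in exact arithmetic. Each uses one information matrix, but we do not bound the gradient evaluations within a line search, or the numerical precision, uniformly in the range. The constant $\kappa$ can be exponential in $d$, so the level set of Theorem 3.1 can be large. We do not know whether the factor $\binom{n}{d+1}$ in Theorem 3.2 can be replaced by a polynomial. Finally, Theorem 4.3 assumes exact draws, and a version for Markov chain samples would have to deal with slow mixing at extreme parameter values.

## Appendix A: Proofs

Write $f=-\ell$ and $u_i=-\log\pi_i\ge0$. Expectations $\mathrm E$ are over the index $i$ with probabilities $\pi_i$, and a superscript $+$ denotes values after a step. We rescale the Newton step by setting

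$$\Lambda=1+\lambda^2,\quad \nu=\lambda^2/\Lambda,\quad q=p/\Lambda,\quad t=\alpha\Lambda,\quad s_i=\langle a_i,q\rangle,\quad r_i=1+s_i .$$

Let $\mu=\mathrm Ea$ and $M=\mathrm Eaa^T=I(\eta)+\mu\mu^T$. Then $Mq=-\mu$, so $q$ minimizes $\mathrm E(1+\langle a,q\rangle)^2$, and

$$\mathrm E(ra)=0,\qquad \mathrm Es^2=-\mathrm Es=\mu^TM^{-1}\mu=\nu,\qquad \mathrm Er=\mathrm Er^2=1/\Lambda. \tag{4}$$

Put $\phi(t)=\log\mathrm Ee^{ts}=f^+-f$, and call $-\phi(t)$ the *gain* of the step. We have $\phi'(t)=\mathrm E^+s=-\nu\sigma(\alpha)$ and $K=\phi(t)+\nu t$. Hence

$$u_i^+-u_i=\phi(t)-ts_i=K+\alpha-tr_i. \tag{5}$$

Let $\tau=\tau(\eta)$ be the least number such that 0 lies in the affine hull of $\{a_i:u_i\le\tau\}$.

We use two published facts.

*Jacobi's formula* (see [2]). Let $Z$ be an $n\times m$ matrix of rank $m$, and let $D$ be positive diagonal. For every $v\in\mathbb R^n$,

$$(Z^TDZ)^{-1}Z^TDv=\sum_B\theta_BZ_B^{-1}v_B .$$

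Here $B$ runs over the sets of $m$ rows with $Z_B$ invertible, and the $\theta_B$ are probabilities proportional to $\det(Z_B)^2\prod_{i\in B}D_{ii}$. Weight-free bounds on least squares solutions, of the kind this formula gives, also underlie [17].

*Conformal decomposition* [13]. A nonzero vector of a subspace $W\subset\mathbb R^n$ is *elementary* if its support is minimal. Every vector in $W$ is a sum of at most $\dim W$ elementary vectors, no two of which have opposite signs in any coordinate.

**Lemma A.1.** *At every $\eta$ the following hold.*

*(a) $|s_i|\le\kappa$ and $\Lambda|r_i|\le\kappa e^{u_i}$ for all $i$.*

*(b) $e^\tau/(4n\kappa^2)\le\Lambda\le\kappa^2e^\tau$.*

*(c) $\Delta\le\kappa(\omega+\tau)$. Also, $\operatorname{dist}(f,V)\le\kappa\tau$ for a set $V$ of at most $\binom n{d+1}$ real numbers that does not depend on $\eta$.*

*Proof.* (a) For a linear basis $B$ among the $a_i$, let $q_B$ solve $\langle a_i,q_B\rangle=-1$ for $i\in B$. By the definition of $\kappa$, $|\langle a_j,q_B\rangle|\le\kappa$ for all $j$. Jacobi's formula makes $q$ a convex combination of the $q_B$, which gives the first bound.

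Next let $Z$ have rows $(1,a_i^T)$, let $D=\operatorname{diag}(\pi)$, and put $z=\Lambda Dr$. The vector $r$ is in the column space of $Z$, and $Z^Tz=e_1$ by (4). Therefore $z=DZ(Z^TDZ)^{-1}e_1$. The transpose of Jacobi's formula makes $z$ a convex combination of vectors of barycentric coordinates of 0. So $|z_i|\le\kappa$, which is the second bound.

(b) Choose an affinely independent subset of $\{a_i:u_i\le\tau\}$ whose affine hull contains 0, and extend it to an affine basis $C$. The barycentric coordinates $z^C$ of 0 vanish where $u_i>\tau$. By (a),

$$1=\sum_iz_i^Cr_i\le\kappa^2e^\tau/\Lambda .$$

For the other inequality, the affine hull of $\{a_i:u_i<\tau\}$ misses 0, so some linear functional equals $-1$ on this set. Extend a maximal linearly independent subset of it to a basis $B$. Then $\langle a_i,q_B\rangle=-1$ whenever $u_i<\tau$, and so

$$1/\Lambda\le\mathrm E(1+\langle a,q_B\rangle)^2\le4\kappa^2ne^{-\tau}.$$

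(c) Let $V$ consist of the numbers $v_C=\sum_iz_i^C\log w_i$, one for each affine basis $C$. By (2), $f-v_C=\sum_iz_i^Cu_i$. For the basis chosen in (b), this is at most $\kappa\tau$ in absolute value. Finally, $v_C-\min_i\log w_i\le\kappa\omega$ and $\inf f\ge\min_i\log w_i$. □

**Lemma A.2.** *At every $\eta$, $\;1-e^{-\Delta}\le d\kappa^2\nu$.*

*Proof.* Let $W=\{(\langle a_i,\xi\rangle)_{i\le n}:\xi\in\mathbb R^d\}$. Then $1-e^{-\Delta}=\sup_{v\in W}(1-\mathrm Ee^v)$. When $xy\ge0$ we have $1-e^{x+y}\le(1-e^x)+(1-e^y)$. By conformal decomposition, it therefore suffices to show that

$$F(x):=1-\mathrm Ee^{xv}\le\kappa^2\nu$$

for every $x\ge0$ and every elementary $v\in W$ with $\|v\|_\infty=1$.

The $a_i$ with $v_i=0$ span a hyperplane, by minimality of the support. If $v_j\ne0$, then $d-1$ of them form a basis with $a_j$, and $v_i/v_j$ is the coefficient of $a_j$ in the expansion of $a_i$. Hence every nonzero entry of $v$ has modulus at least $1/\kappa$.

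Put $m_1=-\mathrm Ev$ and $m_2=\mathrm Ev^2$. Cauchy-Schwarz and (4) give $m_1^2/m_2\le\nu$. If $m_1\le0$, then $F\le0$ by Jensen's inequality. If $m_1\ge m_2$, then

$$F(x)\le P(v\ne0)\le\kappa^2m_2\le\kappa^2\nu .$$

Otherwise $\vartheta=m_1/m_2$ lies in $(0,1)$. Since $v_i(e^{xv_i}-1)\ge v_i^2(1-e^{-x})$, we have $F'(x)\le m_1-m_2(1-e^{-x})$. Integrating the right side up to its zero gives

$$F(x)\le m_2\big[\vartheta+(1-\vartheta)\log(1-\vartheta)\big]\le m_2\vartheta^2\le\nu .\qquad\square$$

The next lemma combines the usual third-derivative estimate [1, 16] with Lemma A.1(a).

**Lemma A.3.** *Let $\gamma_c=c(1-c)/(2d\kappa^3)$. A Newton step satisfying (1) has gain at least*

$$\frac{c(1-c)}{2\kappa}\,\nu\log(1+2\Lambda)\ \ge\ \gamma_c(1-e^{-\Delta}). \tag{6}$$

*If every step of a sequence gains at least $\gamma_c(1-e^{-\Delta})$, then $\Delta_k\le\exp(\Delta_j-\gamma_c(k-j))$ for $k\ge j$.*

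*Proof.* The functions $\phi''$ and $\phi'''$ are the second and third central moments of $s$ under the tilted distribution, so $|\phi'''|\le2\kappa\phi''$. Also $\phi''(0)=\nu/\Lambda$. Define $t_c$ by $\phi'(t_c)=-c\nu$. Then

$$(1-c)\nu=\int_0^{t_c}\phi''\le\frac\nu\Lambda\cdot\frac{e^{2\kappa t_c}-1}{2\kappa},$$

so $e^{2\kappa t_c}\ge1+2(1-c)\Lambda\ge(1+2\Lambda)^{1-c}$. A step satisfying (1) gains at least $c\nu t_c$. This and Lemma A.2 prove (6).

The function $\log(e^\Delta-1)$ is concave, with derivative $1/(1-e^{-\Delta})$. So it decreases by at least $\gamma_c$ at each step, and the last claim follows from $\Delta\le e^\Delta-1$. □

Call a Newton step *$c$-short* if $\alpha\lambda\le1$, $K\le2$, and either $\sigma(\alpha)\le c$ or $K\ge1$. The short steps of Section 1.2 are $3/4$-short.

**Lemma A.4.** *If $\eta_0,\dots,\eta_d$ are joined by $c$-short steps, then $\lambda_k<8n\kappa^3e^{3d}/(1-c)^2$ for some $k\le d$.*

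*Proof.* Put $\theta=1-c$ and $U=\log(4n\kappa/\theta)$. Suppose to the contrary that

$$\lambda_k\ge2\kappa^2e^{U+3d}/\theta\qquad\text{for all }k\le d.$$

Lemma A.1(b) then gives $\tau(\eta_k)>U+3d$. We show by induction that at $\eta_k$ there is a set $S_k$ of $k+1$ affinely independent points with $u_i\le U+3k$. For $k=d$ this gives $\tau(\eta_d)\le U+3d$, a contradiction.

For $S_0$ take the most probable point. Suppose $S_k$ is given and $k<d$. Its affine hull misses 0, so its points are linearly independent. Let $J$ index all the $a_j$ in that affine hull. For $j\in J$, write $a_j=\sum_{i\in S_k}\xi_ia_i$ with $\sum\xi_i=1$. Then $\|\xi\|_1\le\kappa$ and $r_j=\sum\xi_ir_i$. By Lemma A.1(a),

$$\Lambda|r_j|\le\kappa^2e^{U+3d}\le\theta\lambda/2 .$$

Thus $|r_j|\le\theta/2$ and $t|r_j|\le1/2$. Since also $\alpha\le1/2$, (5) gives

$$K-\tfrac12\le u_j^+-u_j\le3,\qquad j\in J. \tag{7}$$

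If $\sigma(\alpha)\le c$, then

$$\theta\le1-\nu\sigma(\alpha)=\mathrm E^+r\le\theta/2+2\kappa P^+(J^c).$$

If $K\ge1$, then (7) gives $P^+(J)\le e^{-1/2}<3/4$. In either case $P^+(J^c)\ge\theta/(4\kappa)$, so some $j\notin J$ has $u_j^+\le U$. Adjoin it to $S_k$. By (7), the result is a valid $S_{k+1}$. □

For $c=3/4$ the threshold in Lemma A.4 is $\lambda_*=e^L\ge5000\kappa^3$. Lemma A.1(b) and the monotonicity of $x/\log x$ give

$$\begin{aligned}
\lambda\le\lambda_*&\ \Longrightarrow\ \tau\le3L,\\
\lambda\ge\lambda_*&\ \Longrightarrow\ \tau\le3\log\lambda\quad\text{and}\quad\lambda>200\kappa^2\log\lambda .
\end{aligned}\tag{8}$$

Long and short steps have $\sigma(\alpha)\ge1/4$ and $\nu\ge1/2$, so for them

$$\text{gain}\ge\alpha\lambda^2/4\ge t/8. \tag{9}$$

A long step has $\alpha>1/\lambda$, and so gains at least $\lambda/4$.

*Proof of Theorem 3.1.* Suppose $\Delta_d>\kappa(\omega+3L)$. The $\Delta_k$ are nonincreasing, so Lemma A.1(c) and (8) give $\lambda_k>\lambda_*$ for all $k\le d$. By Lemma A.4, the step from some $\eta_k$ with $k<d$ is long. Then Lemma A.1(c) and (8) give

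$$\Delta_d\le\Delta_{k+1}\le\kappa\omega+3\kappa\log\lambda_k-\lambda_k/4<\kappa\omega,$$

a contradiction. □

*Proof of Theorem 3.2.* Let $\gamma=\gamma_{3/4}=3/(32d\kappa^3)$. Every step either satisfies (1) with $c=3/4$ or is a short step with $K\ge1$. In the second case $\alpha\lambda^2\ge K\ge1$, so the gain is at least $1/4$ by (9). Hence every step gains at least $\gamma(1-e^{-\Delta})$. By Lemma A.3, it suffices to show that at most $k^*$ iterates have $\Delta\ge1$.

Put $N=\binom n{d+1}$, $T=3\kappa L$ and $f_k=f(\eta_k)$. A step from an iterate with $\Delta\ge1$ gains at least $\gamma/2$. So the number of such iterates with $\operatorname{dist}(f_k,V)\le T$ is at most

$$N(1+4T/\gamma)=N(1+128d\kappa^4L). \tag{10}$$

The set $\{x:\operatorname{dist}(x,V)>T\}$ has at most $N+1$ components. The iterates with $f_k$ in a given component form a consecutive run $k_0\le k\le k_1$. Throughout the run $\lambda_k>\lambda_*$, by Lemma A.1(c) and (8). We claim that at most $n$ long steps have both ends in the run.

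First we assign an index to each such step. Since $\sigma(\alpha)\le1/2$,

$$\mathrm E^+(s+5\nu/8)\ge\nu/8\ge1/16 .$$

Also $s_i+5\nu/8\le2\kappa$ for every $i$. Hence some index $j$ has

$$s_j>-5\nu/8\qquad\text{and}\qquad u_j^+\le\log(32n\kappa).$$

Assign this $j$ to the step. At the trial point $\alpha=1/\lambda$ we have $\nu t=\lambda$, and $\phi(t)\le-3\lambda/4$ because $\sigma(1/\lambda)\ge3/4$. The value of $u_j$ at the trial point is nonnegative, so (5) gives $0\le u_j-3\lambda/4+5\lambda/8$. Thus a long step from $\eta_k$ has an index $j$ with

$$u_j(\eta_k)\ge\lambda_k/8,\qquad u_j(\eta_{k+1})\le\log(32n\kappa). \tag{11}$$

Next we bound the progress made in the run before such a step. Some point of $V$ lies within $3\kappa\log\lambda_k$ of $f_k$. No point of $V$ lies in $[f_{k+1},f_{k_0}]$, and $f_k-f_{k+1}\ge\lambda_k/4>3\kappa\log\lambda_k$. So that point lies above $f_{k_0}$, and

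$$f_{k_0}-f_k\le3\kappa\log\lambda_k. \tag{12}$$

By (5) and (9), a step in the run increases any $u_i$ by at most $\kappa t$, which is at most $8\kappa$ times its gain. If the index $j$ of the step from $\eta_k$ had been assigned to an earlier long step of the run, then (11), (12) and (8) would give

$$u_j(\eta_k)\le\log(32n\kappa)+24\kappa^2\log\lambda_k\le25\kappa^2\log\lambda_k<\lambda_k/8,$$

contrary to (11). The assigned indices are therefore distinct, which proves the claim.

By Lemma A.4, the run contains at most $d-1$ consecutive short steps. So it has at most $(n+1)d$ iterates. Adding $(N+1)(n+1)d$ to (10) gives at most $k^*$. □

*Proof of Theorem 4.1.* We use the families of Section 5.3. Below, $\varepsilon$ denotes positive constants independent of $R$.

Consider first the initial step for $d=4$. Here $\|P_0\|^2=\beta^{-4}+2\beta^{-3}$ is about $15.33$. For large $R$ this gives $\langle a^*,\eta_0\rangle>14.6R$. Cauchy-Schwarz and $|b|\le3$ give $\langle a_i,\eta_0\rangle<13.4R$ for every other point. Hence $\nabla f(\eta_0)=a^*+O(e^{-\varepsilon R})$.

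At $\alpha=2R$, the search line passes within $O(e^{-\varepsilon R})$ of $\eta^\circ$, where the five points of the pentagon dominate. The first derivative of $f$ along the line is exponentially small there, because $\langle G_1,P_0\rangle=0$. The second derivative is bounded below nearby. So $\eta_1=\eta^\circ+O(e^{-\varepsilon R})$. By (3), up to exponentially small errors, the first Polak-Ribière coefficient is $\|G_1\|^2/\|a^*\|^2=2\beta$, and $p_1=(P_1,-\beta\|P_0\|)$. From this state the iteration for $f_0$ follows the trajectory of Section 5.3. The fourth components of its directions decay geometrically, so the fourth coordinate stays at $-R+O(1)$.

Now consider either example. Take a fixed-width neighborhood of the trajectory of $f_0$, restricted to $x\ge0.9R$. There $f-f_0$ and its first two derivatives are $O(e^{-\varepsilon R})$. For $d=4$ this uses $|\langle a^*,\eta\rangle|<0.8R$.

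The iteration for $f_0$ is a map of the pair $(\eta,p)$. It commutes with translations that leave $y$ fixed, and modulo these translations the trajectory is bounded. The second derivative in each line search is bounded below at its solution. By the implicit function theorem, the map is Lipschitz in a uniform neighborhood of the trajectory, with some constant $H\ge2$, and the map for $f$ differs from it by $O(e^{-\varepsilon R})$.

After $k$ steps the two trajectories therefore differ by $O(H^ke^{-\varepsilon R})$. For small enough $\delta$ and all $k\le\delta R$, this difference is $o(1)$ and $x\ge0.9R$. Since $f\ge x$, we get $\Delta_k\ge R/2$. □

*Proof of Theorem 4.2.* (a) Lemma A.1 gives $\Delta\le\kappa(G+\log\Lambda)$. While $\Delta\ge2\kappa G$, we therefore have $\log\Lambda\ge\Delta/(2\kappa)$ and $\nu\ge1/2$. By (6), the gain is then at least $c(1-c)\Delta/(8\kappa^2)$. So $\Delta$ falls below $2\kappa G$ within $\lceil8\kappa^2\log(1+\Delta_0)/(c(1-c))\rceil$ steps. By Lemma A.3, a further $\lceil(2\kappa G+\log(1/\epsilon))/\gamma_c\rceil$ steps suffice.

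(b) Use the family of Section 5.2. Let $\eta=Se_1+\xi$ with $\|\xi\|\le\sqrt S$. All estimates below are uniform in $\xi$ as $S\to\infty$.

The points $A,B,C$ are linearly independent, and their first coordinates exceed all others by at least $\rho$. Their basis therefore has weight $1-O(e^{-\rho S/2})$ in Jacobi's formula, and $q=q^\circ+O(e^{-\rho S/2})$. For a constant $H_0\ge1$, put $t_\pm=S\pm H_0(1+\|\xi\|)$. Then

$$\eta+t_\pm q=\rho Se_2+\xi\pm H_0(1+\|\xi\|)q^\circ+o(1).$$

At these two parameter values, all but $o(1)$ of the probability is on $A'$ and $B'$. The log odds of $A'$ to $B'$ are

$$(1-2\rho)\big(\pm H_0(1+\|\xi\|)-\xi^{(1)}\big)+o(1).$$

Now $\langle A',q^\circ\rangle=\rho>0$ and $\langle B',q^\circ\rangle=-(1-3\rho)<-c$. So we can fix $H_0$ large enough that, for all large $S$, $\phi'(t_+)>0$ and $\phi'(t_-)<-c$. Every step satisfying (1) then has $t_-<t<t_+$. It ends at $\rho Se_2+\xi^+$, where $1+\|\xi^+\|\le H(1+\|\xi\|)$ for a constant $H$.

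Start with $S=R$ and $\xi=0$. By cyclic symmetry, the argument can be repeated as long as $\rho^kR\ge\sqrt R$ and $H^k\le R^{1/4}$. Both hold for $k\le\delta\log R$ when $\delta$ is small. Since $f(\eta)$ is at least the largest coordinate of $\eta$, these iterates have $\Delta_k\ge\sqrt R/2$.

(c) By Lemma A.1, both $\tau$ and $\lambda$ tend to infinity with $\Delta$. By Lemma A.4, it suffices to show that the step with $\sigma(\alpha)=c$ is $c$-short whenever $\Delta$ is large enough.

The gain is at least $c\nu t$ and at most $\kappa(\omega+\tau)$, so eventually $t\le2\kappa\tau$. Lemma A.1(b) then gives $\alpha\lambda\le t/\sqrt\Lambda\to0$. To bound $K$, divide the indices into three sets.

- Let $J_1$ contain those with $u_i\le\tau/2$. By Lemma A.1, $r_i\to0$ and $tr_i\to0$ on $J_1$. So (5) gives $P^+(J_1)\le e^{-K+o(1)}$.
- Let $J_2$ contain the remaining indices with $r_i\le1/(8\kappa)$. For them $\pi_i^+\le\pi_ie^{tr_i}\le e^{-\tau/4}\to0$.
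- Let $J_3$ contain the rest. Then $1-c\nu=\mathrm E^+r\ge P^+(J_3)/(8\kappa)-o(1)$, so $P^+(J_3)\le1/2+o(1)$.

The three probabilities sum to 1, so $K\le\log2+o(1)$. □

*Proof of Theorem 4.3.* Some $a_i$ has $\langle a_i,q_k\rangle\ge0$. So the probability of $A_k$, which is continuous in $t$, tends to 1 as $t\to\infty$, and a suitable $t$ exists. Each new draw lies outside the affine hull of the earlier ones, so $m\le d$.

Let $Q=\mathrm E_{\eta_k}e^{t(1+\langle X,q_k\rangle)}$. The step divides the probability of each of $X_0,\dots,X_k$ by $Q$. If $t=0$, then $Q=1$. Otherwise $1/4\le P_{\eta_{k+1}}(A_k^c)\le1/Q$. In both cases $Q\le4$, and hence

$$e^{\tau(\eta_m)}\le4^d\sum_{j=0}^m\frac1{P_{\eta_j}(\{X_j\})}.$$

Given the past, each term of the sum has expectation at most $4n$, because $X_j$ is drawn conditionally on an event of probability at least $1/4$. So $\mathrm Ee^{\tau(\eta_m)}\le4^{d+1}(d+1)n$. Jensen's inequality and Lemma A.1(c) complete the proof. □
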